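\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\bt}{\bar\theta}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{Underestimate Sequences at the Chebyshev Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jahani, Gudapati, Ma, Tappenden and Tak\'a\v{c} minimize a strongly convex composite function $f+h$ while maintaining an optimality certificate whose gap shrinks by the factor $1-\sqrt q$ per iteration, where $q=\mu/L$. We improve this factor to $\big((1-\sqrt q)/(1+\sqrt q)\big)^2$, the rate of the Chebyshev iteration for linear systems, for an arbitrary convex $h$ and with one gradient and one proximal step per iteration. When $f$ is quadratic, the bound holds at every iteration and is exactly minimax optimal. For general $f$, a safeguarded method attains this rate asymptotically whenever $\nabla f$ is differentiable at the solution. It also does so, with no additional hypothesis, for almost every linear perturbation of the objective. On every problem the method retains the rate $(1-\sqrt q)^2$, which is the best possible in the worst case.
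\end{abstract}

\section{Introduction}

We study the composite problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\{F(x):=f(x)+h(x)\},
\end{equation}
where $h:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex. Its solution is $x^*$, and $F^*:=F(x^*)$.

\begin{assumption}\label{A}
The function $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu<L$.
\end{assumption}

Throughout the paper,
\[
q=\frac\mu L,\qquad \theta=\sqrt q,\qquad \bt=1-\theta,\qquad \rho=\frac{1-\theta}{1+\theta}.
\]

A method for \eqref{eq:P} can be stopped safely if it carries a lower bound on $F^*$. Geometric descent \cite{BLS}, quadratic averaging \cite{DFR} and their proximal extension \cite{CML} do this with the help of line searches. Jahani et al.\ \cite{J} introduced underestimate sequences and removed the line searches. Their main theorem states that the algorithm ACUESA produces points $x_k$ and quadratics $\varphi_k\le F$ with
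\begin{equation}\label{eq:source}
F(x_k)-\min\varphi_k\le\bt^{\,k}\,(F(x_0)-\min\varphi_0)
\end{equation}
after $k+1$ gradient evaluations. More recent work on certificates includes \cite{BL,GW}.

Faster methods are now known. For $h=0$, the triple momentum method \cite{TMM} and ITEM \cite{TD} reduce the squared distance to $x^*$ at the rate $\bt^2$. No dimension-free guarantee over the whole class can have a better rate \cite{DT}, and exact constants for other criteria appear in \cite{D26,VGGT}. For composite problems, intermediate rates were obtained in \cite{Fl,U}. Upadhyaya et al.\ \cite{UTDT} then reached $\bt^2$ for the squared distance with Prox-ITEM and Prox-TMM. This is the state of the art for \eqref{eq:P}.

For linear systems the optimal rate is $\rho^2$ \cite{Nem}, whose exponent is about twice that of $\bt^2$ when $q$ is small. For $h=0$ and twice differentiable $f$, the heavy ball method attains $\rho^2$ locally \cite{Pol}, and the globally convergent method of \cite{C2M} attains a rate between $\bt^2$ and $\rho^2$. With a nonsmooth term, Peaceman--Rachford splitting \cite{LM} has rate $\rho^2$ \cite{GB}, but it evaluates the proximal map of $f$. Even for quadratic $f$, this is a linear solve at every iteration. The local analysis of inertial proximal gradient methods in \cite{LFP} assumes that $h$ is partly smooth and that the solution is nondegenerate.

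We show that neither a linear solve nor any structure of $h$ is needed. To our knowledge, no proximal gradient method was previously known to have the rate $\rho^2$ for general $h$, even when $f$ is quadratic.

\subsection{Contributions}

\begin{itemize}
\item \textbf{The Chebyshev rate with a nonsmooth term.} For quadratic $f$ and arbitrary $h$, a new reflected algorithm satisfies \eqref{eq:source} with $(1-q)\rho^{2k}$ in place of $\bt^k$ (Theorem~\ref{thm:R}). This covers the elastic net, which is the composite test problem of \cite{J}, and strongly convex quadratic programs.
\item \textbf{The same rate for almost every problem.} Our main result is Theorem~\ref{thm:H}. Under Assumption~\ref{A} alone, one algorithm always has asymptotic rate at most $\bt^2$, and has asymptotic rate at most $\rho^2$ for almost every linear perturbation of $F$. No perturbation is needed if $\nabla f$ is differentiable at $x^*$. From the third gradient evaluation onwards, its guarantee implies the bound in \eqref{eq:source}.
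\item \textbf{A certificate for Prox-TMM.} The safeguard in that algorithm is the iteration of \cite{UTDT}. We supply a starting step and quadratic lower bounds that certify the rate $\bt^2$ with a prefactor below one (Theorem~\ref{thm:T}). The exponent itself is due to \cite{UTDT}.
\item \textbf{Exact optimality.} For each $k\ge1$, no deterministic method can improve the constant $(1-q)\rho^{2k}$ in high dimension (Theorem~\ref{thm:L}).
\end{itemize}

\begin{table}[h]\centering\small
\begin{tabular}{llll}\toprule
Result & Smooth part & Quantity bounded & Rate\\\midrule
\cite{J} & any & certified gap & $\bt\approx e^{-\sqrt q}$\\
\cite{UTDT} & any & squared distance & $\bt^2\approx e^{-2\sqrt q}$\\
Theorem~\ref{thm:T} & any & certified gap & $\bt^2$\\
Theorem~\ref{thm:R} & quadratic & certified gap & $\rho^2\approx e^{-4\sqrt q}$\\
Theorem~\ref{thm:H} & any, plus a.e.\ linear term & certified gap & $\rho^2$ (asymptotic)\\\bottomrule
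\end{tabular}
\caption{Rates per gradient evaluation. In every row $h$ is arbitrary.}
\end{table}

\subsection{Paper Outline}

Section~\ref{s:ues} recalls underestimate sequences, and Section~\ref{s:lb} collects the lower bounds we use. Section~\ref{s:alg} analyzes the two basic algorithms, which are combined in Section~\ref{s:hyb}. Section~\ref{s:opt} proves optimality, and Section~\ref{s:con} concludes.

\section{Underestimate Sequences}\label{s:ues}

\begin{definition}[\cite{J}]
Points $x_k$, functions $\varphi_k$ and numbers $\alpha_k\in(0,1)$ form an underestimate sequence (UES) if, for all $k$, $\varphi_k\le F$ and
\[
F(x_{k+1})-\varphi_{k+1}^*\le(1-\alpha_k)(F(x_k)-\varphi_k^*),\qquad\text{where }\varphi_k^*:=\min\varphi_k.
\]
\end{definition}

All our lower bounds have the canonical form used in \cite{J}.

\begin{definition}\label{def:cert}
A certificate is a pair $(x,\varphi)$ with $x\in\dom h$ and $\varphi=\varphi^*+\frac\mu2\nm{\cdot-v}^2\le F$. Its center is $v$ and its gap is $F(x)-\varphi^*$.
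\end{definition}

Evaluating $\varphi$ at $x^*$ gives
\begin{equation}\label{eq:cert}
\tfrac\mu2\nm{x-x^*}^2+\tfrac\mu2\nm{v-x^*}^2\le F(x)-F^*+\tfrac\mu2\nm{v-x^*}^2\le F(x)-\varphi^*.
\end{equation}
Suppose certificates $(x_k,\varphi_k)$ have gaps at most $C(1-\alpha)^k$ for a known $C$. Lowering each $\varphi_k$ by a constant turns these bounds into equalities and yields a UES with $\alpha_k\equiv\alpha$. It therefore suffices to bound gaps.

\section{Lower Bounds}\label{s:lb}

\subsection{Preliminary Technical Results}

Put $\ell=L-\mu$ and $\eta=1/\sqrt{\mu L}=\theta/\mu$. We use the following identities without further comment:
\begin{gather*}
(1-q)\rho=\bt^2,\qquad (1-q)(1-\rho)=2\theta\bt,\qquad (1+\rho)(1+\theta)=2,\\
1-\rho=(1+\rho)\mu\eta,\qquad (1-\rho)^2\ell=4\rho\mu.
\end{gather*}
Let $\prox_{th}(a)=\arg\min_u\{h(u)+\frac1{2t}\nm{u-a}^2\}$ and $P=\prox_{\eta h}$. Both $P$ and $2P-I$ are nonexpansive. The proximal gradient, the short step and the long step are
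\begin{gather*}
G_\gamma(x)=\gamma\big(x-\prox_{h/\gamma}(x-\nabla f(x)/\gamma)\big),\\
x^+=x-\tfrac1LG_L(x),\qquad x^{++}=x-\tfrac1\mu\nabla f(x).
\end{gather*}
Note that our long step uses $\nabla f$ even when $h\neq0$.

ACUESA starts from the following bound, valid for all $u$ and $x$ \cite{CML,DFR,J}:
\begin{equation}\label{eq:init}
\varphi(u;x):=F(x^+)+\ip{G_L(x)}{u-x}+\tfrac\mu2\nm{u-x}^2+\tfrac1{2L}\nm{G_L(x)}^2\le F(u).
\end{equation}
Thus the initial gap in \eqref{eq:source} is $\Gamma(x_0)$, where
\[
\Gamma(x):=F(x)-F(x^+)+\big(\tfrac1{2\mu}-\tfrac1{2L}\big)\nm{G_L(x)}^2.
\]
The next facts are standard.

\begin{lemma}\label{lem:start}
Let $x\in\dom h$. Then:
\begin{itemize}
\item[(a)] $\frac1{2\mu}\nm{G_L(x)}^2\le\min\{\Gamma(x),\,(F(x)-F^*)/q\}$;
\item[(b)] some $\xi\in\partial F(x^+)$ satisfies $\nm\xi\le\nm{G_L(x)}$;
\item[(c)] $\nm{G_\gamma(x)}\le\nm{G_L(x)}$ for $0<\gamma\le L$.
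\end{itemize}
\end{lemma}
\begin{proof}
Taking $u=x$ in \eqref{eq:init} gives $F(x)-F(x^+)\ge\nm{G_L}^2/(2L)$, which proves (a). Next, $G_\gamma-\nabla f(x)\in\partial h(x-G_\gamma/\gamma)$. Hence
\[
\xi=(LI-\nabla f)(x)-(LI-\nabla f)(x^+)\in\partial F(x^+),
\]
and (b) follows because $LI-\nabla f$ is $\ell$-Lipschitz. Finally, monotonicity of $\partial h$ and the Cauchy--Schwarz inequality give $(\nm{G_\gamma}-\nm{G_L})(\nm{G_\gamma}/\gamma-\nm{G_L}/L)\le0$, which implies (c).
\end{proof}

\subsection{Averaging Lower Bounds for the Smooth Part}

For each $y$ we have $\phi(\cdot;y)\le f\le\psi(\cdot;y)$, where
\begin{align*}
\phi(u;y)&=f(y)+\ip{\nabla f(y)}{u-y}+\tfrac\mu2\nm{u-y}^2,\\
\psi(u;y)&=\phi(u;y)+\tfrac\ell2\nm{u-y}^2 .
\end{align*}
Any quadratic $Q$ with Hessian $\ell I$ satisfies
\begin{equation}\label{eq:quad}
Q(u)=\min Q+\tfrac1{2\ell}\nm{\nabla Q(u)}^2.
\end{equation}
Smoothness allows an average of lower bounds to be raised. The following lemma is a two-term form of the bound of Florea and Nesterov \cite{FN}.

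\begin{lemma}\label{lem:avg}
Let $\phi,\tilde\phi\le f$ be quadratics with Hessian $\mu I$, let $w$ be the constant vector $\nabla\tilde\phi-\nabla\phi$, and let $\alpha\in[0,1]$. Then
\[
(1-\alpha)\phi+\alpha\tilde\phi+\tfrac{\alpha(1-\alpha)}{2\ell}\nm w^2\le f.
\]
\end{lemma}
\begin{proof}
Applying \eqref{eq:quad} to $\psi(\cdot;u)-\phi\ge0$ gives $f(u)\ge\phi(u)+\frac1{2\ell}\nm{\nabla f(u)-\nabla\phi(u)}^2$, and likewise for $\tilde\phi$. Average the two inequalities and use $(1-\alpha)\nm a^2+\alpha\nm b^2\ge\alpha(1-\alpha)\nm{a-b}^2$.
\end{proof}

\section{Algorithms and Convergence Guarantees}\label{s:alg}

Both algorithms of this section produce points $z_k$ and subgradients $s_k\in\partial h(z_k)$. We write
\[
h_k(u)=h(z_k)+\ip{s_k}{u-z_k}\le h(u).
\]
An iteration costs one gradient, one proximal step, a bounded number of function values and $O(n)$ further operations. Each algorithm can be stopped once its gap is below the desired tolerance.

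\subsection{A Triple Momentum UES Algorithm}

Steps 4 and 5 of Algorithm~\ref{alg:T} are the Prox-TMM iteration of \cite{UTDT}. The other steps initialize it and maintain the lower bound.

\begin{algorithm}[h]
\caption{Triple Momentum UES Algorithm (TUESA)}\label{alg:T}
\begin{algorithmic}[1]
\STATE Choose $y_0\in\dom\partial h$. Set $\alpha=1-\bt^2$, $\eta_0=\frac1{2\mu}+\frac1{2L}$, $a_0=y_0-\eta_0\nabla f(y_0)$.
\STATE Set $z_0=\prox_{\eta_0h}(a_0)$, $s_0=(a_0-z_0)/\eta_0$, $x_0=y_0-(\nabla f(y_0)+s_0)/L$, $\phi_0=\phi(\cdot;y_0)$, $\bar h_0=h_0$ and $\varphi_0=\phi_0+\bar h_0$.
\FOR{$k=1,2,\dots$}
\STATE $y_k=\rho x_{k-1}+(1-\rho)z_{k-1}$ and $a_k=\bt z_{k-1}+\theta y_k^{++}$.
\STATE $z_k=P(a_k)$, $s_k=(a_k-z_k)/\eta$ and $x_k=y_k-(\nabla f(y_k)+s_k)/L$.
\STATE $\phi_k=\bt^2\phi_{k-1}+\alpha\phi(\cdot;y_k)+\frac{\alpha\bt^2}{2\ell}\nm{\nabla f(y_k)-\nabla\phi_{k-1}(y_k)}^2$.
\STATE $\bar h_k=\bt^2\bar h_{k-1}+\alpha h_k$ and $\varphi_k=\phi_k+\bar h_k$.
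\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:T}
Let Assumption~\ref{A} hold and let $\xi\in\partial F(y_0)$. The pairs $(x_k,\varphi_k)$ generated by TUESA are certificates, and
\[
F(x_k)-\varphi_k^*\le(1-q)\,\bt^{2k}\,\frac{\nm\xi^2}{2\mu}\qquad(k\ge0).
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:avg} gives $\varphi_k\le F$. Dividing $F$ by $L$, we may assume $L=1$, so that $\mu=\theta^2$ and $\ell=1-\theta^2$. We drop the index $k$ and mark the index $k+1$ with a prime.

\emph{The iterates.} The minimizer of $\phi(\cdot;y')+h_{k+1}$ is $W=(y')^{++}-s'/\mu$. Steps 4 and 5 give $z'=\bt z+\theta W$ and
\begin{equation}\label{eq:xconv}
x'=\bt^2x+2\theta\bt z+\theta^2W=\bt^2x+\theta\bt z+\theta z'.
\end{equation}
The last expression is a convex combination, and $x_0\in[y_0,z_0]$, so every $x_k$ lies in $\dom h$. Also $2z'-x'=\bt^2(2z-x)+\alpha W$. Since $2z_0-x_0$ is the center of $\varphi_0$, the center of $\varphi$ is $v=2z-x$ at every iteration.

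Put
\begin{gather*}
d=z-x,\qquad e=z'-z,\qquad t=s-\nabla\bar h,\qquad T=s'-\nabla\bar h,\\
X=\theta d,\qquad Y=\theta(\bt d+e).
\end{gather*}
Then $\theta d'=\bt Y$ and $t'=\bt^2T$. Moreover,
\[
w:=\nabla\phi(\cdot;y')-\nabla\phi=\mu(v-W)-T=X-Y-T.
\]

\emph{The potential.} Let $\varepsilon=\min(\psi(\cdot;y)-\phi)\ge0$ and $D=h-\bar h\ge0$, and define
\[
\Delta=\varepsilon+\Big[D(x)+\frac\mu\ell D(z)\Big]+\frac1\ell\Big[\nm X^2-\theta\ip tX+\frac12\nm t^2\Big].
\]
The gradient of $\psi(\cdot;y)-\phi$ at $x$ is $p=2\mu d-t$, and $\varphi(x)-\varphi^*=2\mu\nm d^2$. By \eqref{eq:quad},
\begin{align}
F(x)-\varphi^*&\le\varepsilon+\tfrac1{2\ell}\nm p^2+D(x)+2\mu\nm d^2\notag\\
&=\varepsilon+D(x)+\tfrac1\ell\big[2\nm X^2-2\theta\ip tX+\tfrac12\nm t^2\big]\le2\Delta.\label{eq:2D}
\end{align}

\emph{The first term of $\Delta$.} Step 6 gives
\[
\varepsilon'=\bt^2\big[\phi(y';y')-\phi(y')-\tfrac1{2\ell}\nm w^2\big].
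\]
Apply \eqref{eq:quad} at $x$ to $\psi(\cdot;y)-\phi$ and to $\psi(\cdot;y)-\phi(\cdot;y')\ge0$. Subtracting yields
\[
\phi(x;y')-\phi(x)\le\varepsilon+\tfrac1{2\ell}\big(\nm p^2-\nm{p-w}^2\big).
\]
The function $\phi(\cdot;y')-\phi$ is affine with slope $w$, and $p+\ell(y'-x)=2X-t$. Hence
\begin{equation}\label{eq:T1}
\bt^{-2}\varepsilon'\le\varepsilon+\tfrac1\ell\ip w{2X-t-w}.
\end{equation}

\emph{The second term of $\Delta$.} Step 7 gives $D'(u)=D(u)-\alpha D(z')-\alpha\ip T{u-z'}$. By \eqref{eq:xconv} and convexity of $D$,
\begin{align}
D'(x')+\tfrac\mu\ell D'(z')&\le\bt^2\big[D(x)+\tfrac\mu\ell D(z)\big]+\rho\theta\big(D(z)-D(z')\big)+\alpha\ip T{d'}\notag\\
&\le\bt^2\big[D(x)+\tfrac\mu\ell D(z)\big]-\rho\theta\ip te+\alpha\ip T{d'},\label{eq:T2}
\end{align}
where the last line uses $t\in\partial D(z)$.

\emph{Contraction.} The last bracket in $\Delta'$ equals $\bt^2[\nm Y^2-\theta\bt\ip TY+\frac12\bt^2\nm T^2]$. Combine this with \eqref{eq:T1} and \eqref{eq:T2}. Since $\theta e=Y-\bt X$ and $(2-\theta)(1+\theta)-\theta\bt=2$,
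\begin{align*}
\ell(\bt^{-2}\Delta'-\Delta)&\le\ip{X-Y-T}{X+Y+T-t}+\ip t{X-Y}+2\ip TY\\
&\qquad+\nm Y^2-\nm X^2+\tfrac12\bt^2\nm T^2-\tfrac12\nm t^2\\
&=-\tfrac12\nm{T-t}^2-\tfrac\alpha2\nm T^2\le0.
\end{align*}

\emph{Initialization.} At $k=0$ we have $\varepsilon=D(z_0)=0$ and $t=0$. With $G=\nabla f(y_0)+s_0$, we have $x_0-z_0=\frac\ell{2\mu}G$. Since $x_0\in[y_0,z_0]$ and $\xi-G\in\partial D(y_0)$, convexity gives $D(x_0)\le\ip{\xi-G}{x_0-z_0}$. Therefore
\[
2\Delta_0\le\tfrac\ell{2\mu}\big(2\ip\xi G-\nm G^2\big)\le\tfrac\ell{2\mu}\nm\xi^2,
\]
and \eqref{eq:2D} completes the proof.
\end{proof}

Lemma~\ref{lem:start} puts this result in the form \eqref{eq:source}.

\begin{corollary}\label{cor:T}
Let $x\in\dom h$ and start TUESA at $y_0=x^+$. Then
\[
F(x_k)-\varphi_k^*\le(1-q)\bt^{2k}\min\{\Gamma(x),(F(x)-F^*)/q\}.
\]
In particular, TUESA yields a UES with $\alpha_k\equiv2\sqrt q-q$.
\end{corollary}

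\subsection{A Reflected UES Algorithm}

Algorithm~\ref{alg:R} averages the long step with the reflection $b_k=(2P-I)(a_k)$, where TUESA uses the proximal point. The use of a reflection comes from Peaceman--Rachford splitting \cite{LM}. For $h=0$, the points $y_k$ follow the heavy ball recursion of \cite{Pol}.

\begin{algorithm}[h]
\caption{Reflected UES Algorithm (RUESA)}\label{alg:R}
\begin{algorithmic}[1]
\STATE Choose $y_0\in\dom h$. Set $a_1=y_0-\eta\nabla f(y_0)$, $z_1=P(a_1)$, $s_1=(a_1-z_1)/\eta$.
\FOR{$k=1,2,\dots$}
\STATE $y_k=\rho y_{k-1}+(1-\rho)z_k$ and $b_k=2z_k-a_k$.
\STATE $a_{k+1}=\rho b_k+(1-\rho)y_k^{++}$.
\STATE $z_{k+1}=P(a_{k+1})$ and $s_{k+1}=(a_{k+1}-z_{k+1})/\eta$.
\STATE $x_k=\dfrac{\rho z_k+z_{k+1}}{1+\rho}$ and $\varphi_k=\phi(\cdot;y_k)+\dfrac{\rho h_k+h_{k+1}}{1+\rho}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The certificates of RUESA are valid whether or not $f$ is quadratic.

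\begin{lemma}\label{lem:gap}
Let Assumption~\ref{A} hold. For $k\ge1$, the pair $(x_k,\varphi_k)$ is a certificate with center $v_k=(z_{k+1}-\rho z_k)/(1-\rho)$. With $e=z_{k+1}-z_k$ and $\sigma=\eta(s_{k+1}-s_k)$,
\begin{equation}\label{eq:gap}
F(x_k)-\varphi_k^*\le f(x_k)-\phi(x_k;y_k)+\tfrac\ell8\big[(1-q)\nm e^2+2\theta\ip e\sigma\big].
\end{equation}
\end{lemma}
\begin{proof}
Clearly $\varphi_k\le F$ and $x_k\in\dom h$. Let $\hat s=(\rho s_k+s_{k+1})/(1+\rho)$. Step 4 reads $z_{k+1}-\rho z_k=(1-\rho)(y_k^{++}-\hat s/\mu)$, which identifies the center. Thus $v_k-x_k=\frac{1-q}{2\theta}e$, and
\[
\varphi_k(x_k)-\varphi_k^*=\tfrac\ell8(1-q)\nm e^2.
\]
By convexity of $h$,
\[
h(x_k)-\frac{\rho h_k(x_k)+h_{k+1}(x_k)}{1+\rho}\le\frac\rho{(1+\rho)^2}\ip e{s_{k+1}-s_k}=\frac{\ell\theta}4\ip e\sigma .
\]
Adding $f(x_k)-\phi(x_k;y_k)$ to these two relations gives \eqref{eq:gap}.
\end{proof}

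The next lemma is the key step. After rescaling by powers of $\rho$, the linear part of RUESA acts as an orthogonal matrix, namely the Halmos dilation \cite{Hal} of a contraction. The reflection cannot increase the norm of the component on which it acts.

\begin{lemma}\label{lem:rot}
Let $M$ be symmetric with $0\preceq M\preceq I$. Suppose that vectors satisfy
\begin{equation}\label{eq:sys}
D_k=D_{k-1}+\tfrac12(A_k+B_k),\qquad A_{k+1}=B_k-4MD_k+\epsilon_k\qquad(k\ge1),
\end{equation}
and that $\nm{B_k}\le\nm{A_k}$ for $k\ge2$. Put $\omega_k=2D_k+A_{k+1}$. Then, for $k\ge1$:
\begin{itemize}
\item[(a)] $\nm{A_{k+1}}\le\nm{B_1}+2k\big(\nm{\omega_0}+\sum_{j=1}^k\nm{\epsilon_j}\big)$;
\item[(b)] if $\omega_0=0$ and all $\epsilon_j=0$, then for every vector $t$,
\[
\nm{A_{k+1}}^2+\ip{M(\omega_k-t)}{\omega_k-t}\le\nm{B_1}^2+\nm t^2.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $S=I-2M$ and $Q=(M-M^2)^{1/2}$. Since $2D_k=\omega_{k-1}+B_k$,
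\[
A_{k+1}=SB_k-2M\omega_{k-1}+\epsilon_k,\qquad \omega_k=S\omega_{k-1}+2(I-M)B_k+\epsilon_k.
\]
Hence $\omega_k=(I-M)\zeta_k+\pi_k$, where
\[
\zeta_0=0,\quad\zeta_k=S\zeta_{k-1}+2B_k,\qquad\pi_0=\omega_0,\quad\pi_k=S\pi_{k-1}+\epsilon_k.
\]
In these variables,
\[
\begin{pmatrix}A_{k+1}\\Q\zeta_k\end{pmatrix}
=\begin{pmatrix}S&-2Q\\2Q&S\end{pmatrix}\begin{pmatrix}B_k\\Q\zeta_{k-1}\end{pmatrix}
+\begin{pmatrix}\epsilon_k-2M\pi_{k-1}\\0\end{pmatrix}.
\]
The block matrix is orthogonal, because $S$ and $Q$ commute and $S^2+4Q^2=I$. Since $\nm S\le1$, the last vector has norm at most $2(\nm{\omega_0}+\sum_{j\le k}\nm{\epsilon_j})$. By induction, $(\nm{A_{k+1}}^2+\nm{Q\zeta_k}^2)^{1/2}$ is at most the right-hand side of (a).

In case (b) we have $\pi_k=0$, so
\[
M^{1/2}(\omega_k-t)=(I-M)^{1/2}Q\zeta_k-M^{1/2}t.
\]
By the Cauchy--Schwarz inequality in each eigendirection of $M$, the squared norm of this vector is at most $\nm{Q\zeta_k}^2+\nm t^2$.
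\end{proof}

\begin{theorem}\label{thm:R}
Let Assumption~\ref{A} hold and let $f$ be quadratic. For every $h$ and every $k\ge1$, RUESA satisfies, after $k+1$ gradient evaluations,
\[
F(x_k)-\varphi_k^*\le(1-q)\,\rho^{2k}\,\frac{\nm{G_{1/\eta}(y_0)}^2}{2\mu}.
\]
\end{theorem}
\begin{proof}
Write $\nabla^2f=\mu I+\ell M$. Put $b_0=y_0+\eta\nabla f(y_0)$, so that Step 4 also holds for $k=0$. Set $A_1=D_0=0$ and, for $k\ge1$,
\[
A_{k+1}=\rho^{-k}(a_{k+1}-a_k),\quad B_k=\rho^{1-k}(b_k-b_{k-1}),\quad D_k=\rho^{-k}(z_k-y_k).
\]
We check \eqref{eq:sys} with $\epsilon_k=0$. By Step 3, $z_k-y_k=\rho(z_k-y_{k-1})$. Since $z_k=(a_k+b_k)/2$, this gives the first relation for $k\ge2$. For $k=1$ the relation holds because $B_1=2(z_1-y_0)=2D_1$. Next,
\[
(1-\rho)(y_k^{++}-y_{k-1}^{++})=-\tfrac{(1-\rho)\ell}\mu M(y_k-y_{k-1})=-4M(z_k-y_k),
\]
so differencing Step 4 gives the second relation. Finally, $\nm{B_k}\le\nm{A_k}$ for $k\ge2$ because $2P-I$ is nonexpansive.

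In the notation of Lemma~\ref{lem:gap},
\[
\rho^kA_{k+1}=e+\sigma,\qquad 2(x_k-y_k)=\rho^k\omega_k-(\sigma-\theta e).
\]
Lemma~\ref{lem:rot}(b) with $t=\rho^{-k}(\sigma-\theta e)$ therefore gives
\begin{align*}
f(x_k)-\phi(x_k;y_k)&=\tfrac\ell2\ip{M(x_k-y_k)}{x_k-y_k}\\
&\le\tfrac\ell8\big[\rho^{2k}\nm{B_1}^2+\nm{\sigma-\theta e}^2-\nm{e+\sigma}^2\big].
\end{align*}
Substituting this into \eqref{eq:gap} leaves
\[
F(x_k)-\varphi_k^*\le\tfrac\ell8\big[\rho^{2k}\nm{B_1}^2-2\ip e\sigma\big].
\]
Monotonicity of $\partial h$ gives $\ip e\sigma\ge0$. The result follows from $B_1=-2\eta G_{1/\eta}(y_0)$.
\end{proof}

Parts (a) and (c) of Lemma~\ref{lem:start} give the comparison with \eqref{eq:source}.

\begin{corollary}
If $f$ is quadratic, RUESA satisfies $F(x_k)-\varphi_k^*\le(1-q)\rho^{2k}\Gamma(y_0)$. In particular, it yields a UES with $\alpha_k\equiv4\sqrt q/(1+\sqrt q)^2$.
\end{corollary}

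\section{An Algorithm with Adaptive Switching}\label{s:hyb}

We do not claim that RUESA converges globally for general $f$. Its gap is computable, however, so slow progress can be detected. Algorithm~\ref{alg:H} keeps an \emph{incumbent}, the certificate of smallest gap found so far, and returns to TUESA whenever RUESA falls behind.

\begin{algorithm}[h]
\caption{Hybrid UES Algorithm (HUESA)}\label{alg:H}
\begin{algorithmic}[1]
\STATE Choose $x^0\in\dom h$, take $(x^0,\varphi(\cdot;x^0))$ as incumbent, and set $m=2+\lceil\ln(1/q)/(2\theta)\rceil$.
\FOR{$i=1,2,\dots$}
\STATE \emph{Safe stage.} Let $\hat x$ be the incumbent point. Run TUESA from $\hat x^+$ until the stage has used $2^{i+2}m$ gradients, counting the one at $\hat x$.
\STATE \emph{Fast stage.} Let $\hat x$ be the incumbent point and $\hat\Gamma$ the incumbent gap. Run RUESA from $\hat x$. End the stage as soon as it has used $j\ge im$ gradients and the latest gap of RUESA exceeds $\bt^{2j}\hat\Gamma$.
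\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:H}
Let Assumption~\ref{A} hold, and let $\Gamma_N$ be the incumbent gap of HUESA after $N$ gradient evaluations.
\begin{itemize}
\item[(i)] With $\iota=\lfloor\log_2(1+N/(8m))\rfloor$,
\[
\Gamma_N\le\bt^{\,2N-4-\iota(\iota+3)m}\,\Gamma(x^0).
\]
In particular, $\Gamma_N\le\bt^{N-1}\Gamma(x^0)$ for all $N\ge3$, and $\limsup_N\Gamma_N^{1/N}\le\bt^2$.
\item[(ii)] For Lebesgue almost every $c\in\R^n$, HUESA applied to $f-\ip c\cdot$ and $h$ satisfies, from every starting point,
\begin{equation}\label{eq:main}
\limsup_{N\to\infty}\Gamma_N^{1/N}\le\Big(\frac{1-\sqrt q}{1+\sqrt q}\Big)^2.
\end{equation}
\item[(iii)] If $\nabla f$ is differentiable at $x^*$, then \eqref{eq:main} holds for $c=0$. If $\nabla^2f$ is $L_2$-Lipschitz, then for each $r>\rho$ we have $\Gamma_N\le Cr^{2N}$, where $C$ depends only on $r,\mu,L,L_2$ and $\Gamma(x^0)$, and not otherwise on $n$ or $h$.
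\end{itemize}
\end{theorem}

The proof rests on a weak form of differentiability, which we now introduce.

\subsection{Regular Problems}

Let $a^*=x^*-\eta\nabla f(x^*)$, so that $P(a^*)=x^*$.

\begin{definition}\label{def:reg}
Problem \eqref{eq:P} is regular if there are a subspace $V$ and a symmetric matrix $H$ with $\mu I\preceq H\preceq LI$ such that
\begin{align}
\dist(P(a)-x^*,V)&=o(\nm{a-a^*})&&\text{as }a\to a^*,\label{eq:r1}\\
\nabla f(x^*+u)-\nabla f(x^*)-Hu&=o(\nm u)&&\text{as }u\to0,\ u\in V.\label{eq:r2}
\end{align}
\end{definition}

If $\nabla f$ is differentiable at $x^*$, the problem is regular with $V=\R^n$. In general, a kink of $h$ can hold $x^*$ at a point where $\nabla f$ is not differentiable, for an open set of linear perturbations. The subspace $V$ accounts for this. Linear perturbations are a familiar route to generic regularity in semialgebraic optimization \cite{DIL}; here no such structure is assumed.

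\begin{lemma}\label{lem:gen}
Under Assumption~\ref{A}, the problem with data $f-\ip c\cdot$ and $h$ is regular for almost every $c$.
\end{lemma}
\begin{proof}
By Rademacher's theorem, the Lipschitz maps $P$ and $\nabla f\circ P$ are differentiable outside a null set $\mathcal N$. The map
\[
\Lambda(a)=\nabla f(P(a))+(a-P(a))/\eta
\]
is Lipschitz, so $\Lambda(\mathcal N)$ is also null. Fix $c\notin\Lambda(\mathcal N)$, and let $x^*$ and $a^*$ refer to the perturbed problem. Then $\Lambda(a^*)=c$, so $a^*\notin\mathcal N$.

Let $J$ be the derivative of $P$ at $a^*$, and let $V$ be its range. Then \eqref{eq:r1} holds. For $u\in V$ we have $P(a^*+J^\dagger u)=x^*+u+o(\nm u)$. Since $\nabla f$ is Lipschitz and $\nabla f\circ P$ is differentiable at $a^*$, there is a linear map $K:V\to\R^n$ with
\[
\nabla f(x^*+u)=\nabla f(x^*)+\mu u+Ku+o(\nm u)\qquad(u\in V).
\]

It remains to extend $K$ to a symmetric matrix, for which we use Krein's construction \cite{Kr}. Let $\Pi$ be the orthogonal projection onto $V$, and let $A=\Pi K:V\to V$. This is the Hessian at $x^*$ of the restriction of $f-\frac\mu2\nm\cdot^2$ to $x^*+V$, so it is symmetric. Cocoercivity of $\nabla f-\mu I$ gives $\nm{Ku}^2\le\ell\ip{Au}u$ on $V$. Hence
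\[
A\succeq0,\qquad\ker A\subseteq\ker K,\qquad\nm{K(A^\dagger)^{1/2}}^2\le\ell.
\]
So $H=\mu I+KA^\dagger K^\top$ satisfies $\mu I\preceq H\preceq LI$. For $u\in V$ we have $K^\top u=Au$, and therefore $Hu=\mu u+Ku$. This proves \eqref{eq:r2}.
\end{proof}

For the iterates of RUESA, put $E_k=\nm{a_{k+1}-a^*}+\nm{y_k-x^*}$.

\begin{lemma}\label{lem:loc}
Let the problem be regular and let $r\in(\rho,1)$. There are $\delta,C_r>0$ such that, if $E_{k_0}\le\delta$, then
\[
F(x_k)-\varphi_k^*\le C_r\,r^{2(k-k_0)}E_{k_0}^2\qquad(k>k_0).
\]
The constants depend only on $r,\mu,L$ and the moduli in \eqref{eq:r1}--\eqref{eq:r2}.
\end{lemma}
\begin{proof}
Below, $C$ denotes constants that depend only on $\mu$ and $L$. The map $(a_k,y_{k-1})\mapsto(a_{k+1},y_k)$ does not depend on $k$, is Lipschitz, and fixes $(a^*,x^*)$. Thus $E_k\le CE_{k-1}$. We may take $k_0=0$, provided that we allow an arbitrary initial state $(a_1,y_0)$.

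Write $H=\mu I+\ell M$ and $b^*=2x^*-a^*$. The vectors
\[
A_k=\frac{a_k-a^*}{\rho^k},\qquad B_k=\frac{b_k-b^*}{\rho^k},\qquad D_k=\frac{y_k-x^*}{(1-\rho)\rho^k}
\]
satisfy $\nm{B_k}\le\nm{A_k}$ for all $k\ge1$. They also satisfy \eqref{eq:sys} with
\[
\epsilon_k=-\frac{1-\rho}{\mu\rho^{k+1}}\big(\nabla f(y_k)-\nabla f(x^*)-H(y_k-x^*)\big).
\]

Fix an integer $p\ge1$ and let $E_0\to0$. For $1\le k\le p$, \eqref{eq:r1} gives $\dist(z_k-x^*,V)=o(E_0)$. Step 3 then gives $\dist(y_k-x^*,V)\le\rho^kE_0+o(E_0)$. Apply \eqref{eq:r2} to the projection of $y_k-x^*$ onto $V$. Since $\nabla f-H$ is $2L$-Lipschitz, we obtain
\[
\nm{\epsilon_k}\le CE_0+o(E_0).
\]
Lemma~\ref{lem:rot}(a) yields $\nm{A_k}\le Cp^2E_0+o(E_0)$ for $k\le p+1$. Summing the first relation in \eqref{eq:sys} bounds $D_p$, and so
\[
E_p\le Cp^3\rho^pE_0+o(E_0).
\]

Choose $p$ with $Cp^3\rho^p<r^p$, and then $\delta$ such that $E_0\le\delta$ implies $E_p\le r^pE_0$. Iterating over blocks of $p$ steps gives $E_k=O(r^kE_0)$. Finally, \eqref{eq:gap} and $f(x_k)-\phi(x_k;y_k)\le\frac\ell2\nm{x_k-y_k}^2$ bound the gap by $CE_{k-1}^2$.
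\end{proof}

\subsection{Proof of Theorem~\ref{thm:H}}

\emph{Part (i).} Say that a stage has delay $w$ if, for every $j$, its first $j$ gradient evaluations multiply the incumbent gap by at most $\bt^{2(j-w)}$. The incumbent gap never increases. By Corollary~\ref{cor:T}, the first safe stage has delay $2$. Each later safe stage has delay $m$, because $\bt^{2(m-2)}\le q$. The $i$th fast stage has delay $im$: this is trivial for $j\le im$, and for larger $j$ the test was passed at $j-1$.

If exactly $i$ safe stages are complete after $N$ evaluations, then $N\ge8(2^i-1)m$, so $i\le\iota$. The stages begun so far have total delay at most
\[
2+im+\tfrac12i(i+1)m\le2+\tfrac12\iota(\iota+3)m.
\]
This proves the displayed bound, and hence the bound on the limit superior.

If $\iota=0$, the exponent is $2N-4$, which is at least $N-1$ for $N\ge3$. If $\iota\ge1$, then $N\ge8$ and $\iota(\iota+3)m\le4(2^\iota-1)m\le N/2$, so the exponent is at least $N$.

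\medskip
\emph{Parts (ii) and (iii).} Suppose that the problem is regular. We first show that some fast stage never ends.

Fix $r_0\in(\rho,\bt)$. At the start of a fast stage, \eqref{eq:cert} gives
\[
E_0\le(2+\eta L)\nm{\hat x-x^*}\le(2+\eta L)\sqrt{2\hat\Gamma/\mu}.
\]
By part (i), this is below the threshold of Lemma~\ref{lem:loc} for $r_0$ once $i$ is large. The gap after $j\ge2$ gradients is then at most $C'r_0^{2j}\hat\Gamma$, where $C'$ does not depend on $i$. For large $i$, this is at most $\bt^{2j}\hat\Gamma$ for all $j\ge im$. So there is an $i_0$ such that some fast stage $i\le i_0$ never ends. By the same bound in part (i) and the argument of the next paragraph, we will also be able to control any earlier fast stage that lasts a long time.

Consider any fast stage $i\le i_0$, for as long as it lasts. Its gaps are $O(\bt^{2k})$, apart possibly from the last one. Since $2\rho z_k=(1+\rho)x_k-(1-\rho)v_k$, inequality \eqref{eq:cert} gives $\nm{z_k-x^*}=O(\bt^k)$ at the indices where the test is passed. The first $i_0m$ indices and the last index are covered by $E_k\le CE_{k-1}$. Steps 3 and 4 of RUESA give
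\begin{align*}
\nm{y_k-x^*}&\le\rho\nm{y_{k-1}-x^*}+\nm{z_k-x^*},\\
\nm{a_{k+1}-a^*}&\le\rho\nm{a_k-a^*}+2\nm{z_k-x^*}+q^{-1}\nm{y_k-x^*}.
\end{align*}
As $\rho<\bt$, it follows that $E_k=O(\bt^k\hat\Gamma^{1/2})$.

For any $r\in(\rho,1)$, Lemma~\ref{lem:loc} therefore applies after a bounded number of iterations. Hence the first $j$ gradients of the stage multiply the incumbent gap by at most $C''r^{2j}$. The safe stages with $i\le i_0$ have bounded total length, and there are at most $i_0$ fast stages. Multiplying these estimates gives $\Gamma_N\le Cr^{2N}$. Letting $r\downarrow\rho$ proves \eqref{eq:main} for regular problems.

Lemma~\ref{lem:gen} now gives (ii), and the choice $V=\R^n$ gives the first claim in (iii). The number $i_0$ and all the constants above depend only on $r,\mu,L,\Gamma(x^0)$ and the moduli in Definition~\ref{def:reg}. If $\nabla^2f$ is $L_2$-Lipschitz, the left-hand sides of \eqref{eq:r1} and \eqref{eq:r2} are bounded by $0$ and $\frac12L_2\nm u^2$. This gives the second claim. \qed

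\section{Optimality of the Rate}\label{s:opt}

For $h=0$ we have $G_\gamma=\nabla f$. Part (b) of the next theorem shows that Theorem~\ref{thm:R} is exactly optimal for certificates in the canonical form of \cite{J}. Part (a) shows that certificates of any other kind could save at most a factor $\rho$, which is less than one iteration.

\begin{theorem}\label{thm:L}
Let $k\ge1$, $n\ge2k+4$ and $h=0$. Consider a deterministic method that evaluates $(f,\nabla f)$ at $y_0,\dots,y_k$ and returns points $x$ and $v$. For each statement below and each $\epsilon\in(0,1)$, there is a quadratic $f$ satisfying Assumption~\ref{A} and $\nm{\nabla f(y_0)}=1$ for which the statement holds.
\begin{itemize}
\item[(a)] $F(x)-F^*\ge(1-q)\rho^{2k+1}/(2\mu)$.
\item[(b)] Every certificate $(x,\varphi)$ with center $v$ has gap at least \\ $(1-\epsilon)(1-q)\rho^{2k}/(2\mu)$.
\end{itemize}
\end{theorem}

The reduction to polynomials is classical \cite{Nem}. The polynomials used below are of Bernstein--Szeg\H{o} type, and the complex approximation problem arising in (b) was solved by Freund and Ruscheweyh \cite{FR}. We include the argument in full.

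\begin{proof}
\emph{Reduction to polynomials.} Assume $y_0=0$. Choose $k+2$ distinct numbers $\lambda_j\in[\mu,L]$ and positive weights $\nu_j$ with sum one. By the Lanczos process, there is a symmetric tridiagonal matrix $H$ with nonzero off-diagonal entries and eigenvalues $\lambda_j$, such that the first basis vector $e_0$ has squared eigenvector coordinates $\nu_j$. Let
\[
\bar f(w)=\tfrac12\ip{Hw}w+\ip{e_0}w,\qquad f(u)=\bar f(U^\top u)+\tfrac L2\nm{u-UU^\top u}^2,
\]
where $U=[u_0,\dots,u_{k+1}]$ has orthonormal columns.

Choose $u_j$ after the query $y_j$ is known, orthogonal to $y_0,\dots,y_j$ and to the earlier columns. Since $H$ is tridiagonal, the answer at $y_j$ depends only on $u_0,\dots,u_j$, so this is consistent. Choose $u_{k+1}$ orthogonal to all queries, all earlier columns, $x$ and $v$.

Both $U^\top x$ and $U^\top v$ then lie in $\operatorname{span}\{e_0,He_0,\dots,H^ke_0\}$. With $w^*=-H^{-1}e_0$, we can write
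\[
U^\top x-w^*=p(H)H^{-1}e_0,\qquad U^\top v-w^*=r(H)H^{-1}e_0,
\]
where the real polynomials $p$ and $r$ have degree at most $k+1$ and $p(0)=r(0)=1$. In particular,
\begin{equation}\label{eq:L1}
F(x)-F^*\ge\tfrac12\sum\nolimits_j\nu_jp(\lambda_j)^2/\lambda_j.
\end{equation}

\emph{Extremal points.} Let $\tau=\sqrt{\mu/\ell}=(1-\rho)/(2\sqrt\rho)$, and substitute $\lambda=\ell(\xi^2+\tau^2)$. For $d\ge3$ put $R=(T_d+\rho T_{d-2})/(2\sqrt\rho)$, where $T_d$ is the Chebyshev polynomial. For $\xi=\cos t$ and $\zeta=e^{\iu t}$,
\[
R(\xi)=\frac{\operatorname{Re}[\zeta^d(1+\rho\zeta^{-2})]}{2\sqrt\rho},\qquad\frac{|1+\rho\zeta^{-2}|^2}{4\rho}=\xi^2+\tau^2.
\]
As $t$ runs over $[0,\pi]$, the argument of $\zeta^d(1+\rho\zeta^{-2})$ runs from $0$ to $d\pi$, with derivative greater than $d-1$. So there are points $1=\xi_0>\dots>\xi_d=-1$, symmetric about zero, with
\[
R(\xi_j)=(-1)^j\sqrt{\xi_j^2+\tau^2}.
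\]
Evaluating $T_d((\zeta+\zeta^{-1})/2)=(\zeta^d+\zeta^{-d})/2$ at $\zeta=\iu/\sqrt\rho$ gives
\begin{equation}\label{eq:L2}
|R(\iu\tau)|=\frac{(1-\rho^2)\rho^{-d/2}}{4\sqrt\rho},\qquad\frac{\tau^2}{|R(\iu\tau)|^2}=(1-q)\rho^{d-1}.
\end{equation}

\emph{Part (a).} Take $d=2k+2$. Then $R$ is a polynomial of degree $k+1$ in $\lambda$, and the nonnegative $\xi_j$ give $k+2$ values $\lambda_j$. Let $c_j$ be the values at $\lambda=0$ of the Lagrange basis polynomials for these nodes. The $c_j$ alternate in sign, so the weights
\[
\nu_j=|c_j|\sqrt{\lambda_j/\ell}\,\big/\,|R(\iu\tau)|
\]
sum to one. By the Cauchy--Schwarz inequality,
\[
1=\Big(\sum\nolimits_jc_jp(\lambda_j)\Big)^2\le\ell|R(\iu\tau)|^2\sum\nolimits_j\nu_jp(\lambda_j)^2/\lambda_j.
\]
Now (a) follows from \eqref{eq:L1} and \eqref{eq:L2}.

\emph{Part (b).} Take $d=2k+1$, so that no $\xi_j$ is zero. Let $\Omega=\prod_j(\xi-\xi_j)$, and let $c_j$ be the values at $\iu\tau$ of the Lagrange basis polynomials for $\xi_0,\dots,\xi_d$. The residues of $R/((\xi^2+\tau^2)\Omega)$ sum to zero. The residue at $\xi_j$ is $|c_j|/|\Omega(\iu\tau)|$, and each residue at $\pm\iu\tau$ has modulus $|R(\iu\tau)|/(2\tau|\Omega(\iu\tau)|)$. Hence
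\begin{equation}\label{eq:L3}
\Sigma:=\sum\nolimits_j|c_j|\le|R(\iu\tau)|/\tau.
\end{equation}

Let each $\xi_j$ contribute weight $(1-\epsilon)|c_j|/\Sigma$ to the eigenvalue $\ell(\xi_j^2+\tau^2)$. This defines $k+1$ eigenvalues in $(\mu,L]$. Add the eigenvalue $\mu$ with weight $\epsilon$.

Restricting $\varphi\le f$ to the range of $U$ gives
\[
\varphi^*\le\inf_w\big\{\bar f(w)-\tfrac\mu2\nm{w-U^\top v}^2\big\}.
\]
Along the eigenvector for $\mu$ the function in braces is affine, so the infimum is finite only if $r(\mu)=0$. Write $r=(1-\lambda/\mu)\tilde p$, where $\deg\tilde p\le k$ and $\tilde p(0)=1$. Minimizing along each eigenvector and adding \eqref{eq:L1}, we obtain
\[
F(x)-\varphi^*\ge\sum\nolimits_j\nu_j\frac{\mu p(\lambda_j)^2+(\lambda_j-\mu)\tilde p(\lambda_j)^2}{2\mu\lambda_j}
\ge\frac{1-\epsilon}{2\mu\Sigma}\sum_{j=0}^d|c_j|\,|Z(\xi_j)|^2,
\]
where
\[
Z(\xi)=\frac{\tau p(\lambda)-\iu\xi\tilde p(\lambda)}{\tau-\iu\xi}.
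\]
The numerator of $Z$ vanishes at $\xi=-\iu\tau$. So $Z$ is a polynomial of degree at most $d$, and $\sum_jc_jZ(\xi_j)=Z(\iu\tau)=1$. By the Cauchy--Schwarz inequality, $\sum_j|c_j||Z(\xi_j)|^2\ge1/\Sigma$. Now \eqref{eq:L2} and \eqref{eq:L3} give (b).
\end{proof}

Quadratics have $L_2=0$. Hence the dimension-free bound in Theorem~\ref{thm:H}(iii) cannot hold for any $r<\rho$, whatever deterministic method is used.

\section{Conclusion}\label{s:con}

A nonsmooth convex term does not prevent an underestimate sequence from converging at the Chebyshev rate. For ill-conditioned problems, the resulting exponent is about four times that of \cite{J} and about twice that of \cite{UTDT}. When the smooth part is quadratic, the guarantee is global and exactly optimal. For a general smooth part, the rate is asymptotic and holds for almost every linear perturbation. The time needed to reach it depends on the problem. By the lower bound of \cite{DT}, this time cannot be bounded in terms of $\mu$, $L$ and the initial gap alone.

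\begin{thebibliography}{99}\small
\bibitem{BLS} S. Bubeck, Y. T. Lee and M. Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.
\bibitem{BL} M. X. Burns and J. Liang. Accuracy certificates for convex optimization at accelerated rates via primal-dual averaging. arXiv:2604.18321, 2026.
\bibitem{CML} S. Chen, S. Ma and W. Liu. Geometric descent method for convex composite minimization. \emph{NIPS}, 2017.
\bibitem{D26} Y. Drori. Exact oracle complexity for function-value suboptimality under weighted initial conditions. arXiv:2609.33360, 2026.
\bibitem{DT} Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{J. Complexity}, 68, 2022.
\bibitem{DFR} D. Drusvyatskiy, M. Fazel and S. Roy. An optimal first order method based on optimal quadratic averaging. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.}, 26, 2016.
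\bibitem{Fl} M. I. Florea. Adaptive first-order methods with enhanced worst-case rates. arXiv:2405.07926, 2024.
\bibitem{FN} M. I. Florea and Yu. Nesterov. An optimal lower bound for smooth convex functions. arXiv:2404.18889, 2024.
\bibitem{FR} R. Freund and S. Ruscheweyh. On a class of Chebyshev approximation problems which arise in connection with a conjugate gradient type algorithm. \emph{Numer. Math.}, 48, 1986.
\bibitem{GB} P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control}, 62, 2017.
\bibitem{GW} B. Grimmer and A. L. Wang. Implicit primal-dual guarantees in unconstrained first-order minimization. arXiv:2607.20875, 2026.
\bibitem{Hal} P. R. Halmos. Normal dilations and extensions of operators. \emph{Summa Brasil. Math.}, 2, 1950.
\bibitem{J} M. Jahani, N. V. C. Gudapati, C. Ma, R. Tappenden and M. Tak\'a\v{c}. Fast and safe: accelerated gradient methods with optimality certificates and underestimate sequences. arXiv:1710.03695, 2017.
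\bibitem{Kr} M. G. Krein. The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications, I. \emph{Mat. Sbornik}, 20, 1947.
\bibitem{LFP} J. Liang, J. Fadili and G. Peyr\'e. Activity identification and local linear convergence of forward--backward-type methods. \emph{SIAM J. Optim.}, 27, 2017.
\bibitem{LM} P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16, 1979.
\bibitem{Nem} A. S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8, 1992.
\bibitem{Pol} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 4, 1964.
\bibitem{TD} A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. \emph{Math. Program.}, 199, 2023.
\bibitem{UTDT} M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut and A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.
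\bibitem{U} K. Ushiyama. A $\sqrt2$-accelerated FISTA for composite strongly convex problems. arXiv:2509.09295, 2025.
\bibitem{TMM} B. Van Scoy, R. A. Freeman and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. \emph{IEEE Control Syst. Lett.}, 2, 2018.
\bibitem{C2M} B. Van Scoy and L. Lessard. The fastest known first-order method for minimizing twice continuously differentiable smooth strongly convex functions. \emph{IEEE Control Syst. Lett.}, 2025.
\bibitem{VGGT} P. Vernimmen, F. Glineur, B. Goujaud and A. B. Taylor. Limited-memory first-order methods: identification, reconstruction, $H$-duality and application to optimized methods. arXiv:2611.21611, 2026.
\end{thebibliography}

\end{document}
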